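# The CUSUM Process of Recursive Residuals with Many Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

Otto and Breitung (2023) proved an invariance principle for the multivariate CUSUM process of recursive residuals with a fixed number $k$ of regressors. We let $k$ grow with the sample size $T$ and approximate all coordinates of the process simultaneously, under the null hypothesis and under local alternatives. Without any mixing condition, the principle holds for $k$ up to $T^{1/2}$, apart from logarithmic factors. For mixing dynamic regressions, we show that the leading bias of the least squares estimator cancels in the recursive residuals. As a result, backward CUSUM detectors that omit an initial fraction of the residuals obey the principle for $k\le T^{3/4-\epsilon}$, with no bias correction. With strictly exogenous regressors, the whole process obeys it for $k\le T^{1-\epsilon}$. None of the exponents $1/2$, $3/4$ and $1$ can be increased.

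## 1 Introduction

Recursive residuals have been used to test the constancy of $\beta_t$ in the regression $y_t=x_t'\beta_t+u_t$ since Brown et al. (1975). Sen (1982) proved an invariance principle for their partial sums, Krämer et al. (1988) treated dynamic models, and Ploberger and Krämer (1990) derived the local power. To obtain power against breaks in all directions, Jiang and Kurozumi (2019) multiplied each residual by the regressor vector. Theorem 1 of Otto and Breitung (2023) gives the limit of this multivariate process under local alternatives. It underlies their backward CUSUM procedures for retrospective testing (*R-tests*) and monitoring (*M-tests*).

All of these results keep the number $k$ of regressors fixed. Break tests in regressions of growing dimension have been built on quadratic statistics (Gupta and Seo, 2023, 2025; Li, 2026), but we know of no corresponding invariance principle for recursive residuals. General Gaussian couplings, such as those of Mies and Steland (2023) and Cattaneo et al. (2022), concern sums like $\sum x_tu_t$ and do not account for the estimation of $\beta$. Estimation is the main obstacle. If past errors feed back into the regressors, the least squares bias can be of order $k/T$ (Mikusheva and Sølvsten, 2025), which exceeds the standard error once $k$ is larger than $\sqrt T$.

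We show that recursive residuals get past this barrier. For an informal explanation, suppose that the data are stationary with $\mathbb E[x_tx_t']=I$, and let $\mu=\sum_{l\ge1}\mathbb E[x_{t+l}x_{t+l}'x_tu_t]$, which can be of order $k$. The bias of $\widehat\beta_t$ is about $-\mu/t$, and it adds $\mu/t$ to the mean of $x_{t+1}(y_{t+1}-x_{t+1}'\widehat\beta_t)$. The correlation between $x_{t+1}x_{t+1}'$ and $\widehat\beta_t$ adds $-\mu/t$. The two terms cancel, and a mean of order $(k/t)^2$ remains. Summed from the start of the recursion, this is of order $k$. Summed from a fixed fraction of the sample onwards, it is of order $k^2/T$. Comparison with $\sqrt T$ suggests the thresholds $T^{1/2}$ and $T^{3/4}$, and we prove that both exponents are correct.

Section 2 extends the theorem of Otto and Breitung to nearly $\sqrt T$ regressors. Section 3 contains the main result, which goes beyond $\sqrt T$, and its consequences for R- and M-tests. Section 4 shows that the exponents are sharp, and Section 5 concludes. Proofs are collected in the Appendix.

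We write $\|a\|$ for the maximum norm of a vector, $|a|$ for its Euclidean norm, $|A|$ for the spectral norm of a matrix, and $\|U\|_q$ for the $L^q$ norm of a random variable. The unit vectors are $e_1,\dots,e_k$, and $\preceq$ is the semidefinite order. We set $L=\log T$. Constants $c$ and $K$ do not depend on $T$, and $c$ may change from line to line. Brownian motions may depend on $T$ and are constructed on an enlarged probability space.

## 2 The multivariate CUSUM process in growing dimension

Consider the model
$$
y_t=x_t'\beta_t+u_t,\qquad \beta_t=\beta_0+T^{-1/2}g(t/T),
$$
where $x_t=(1,x_{t2},\dots,x_{tk})'$. The null hypothesis is $g=0$. The dimension $k$, the function $g$ and the law of the data may depend on $T$. We fix $\sigma>0$ and a horizon $m\ge1$. Assumptions are imposed for $t\le n$, where $n$ is the smallest power of two with $n\ge mT$.

Let $\widehat C_t=t^{-1}\sum_{j\le t}x_jx_j'$, and let $\widehat\beta_t$ be the least squares estimator from the first $t$ observations. The recursive residuals are
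$$
w_t=f_t\,(y_t-x_t'\widehat\beta_{t-1}),\qquad f_t=\big(1+(t-1)^{-1}x_t'\widehat C_{t-1}^{-1}x_t\big)^{-1/2},
$$
with $w_t=0$ if $\sum_{j<t}x_jx_j'$ is singular. With $\widehat\sigma_T^2$ the sample variance of $w_{k+1},\dots,w_T$, the multivariate CUSUM process is
$$
Q_T(r)=\frac1{\widehat\sigma_T\sqrt T}\,\widehat C_T^{-1/2}\sum_{t\le rT}x_tw_t,\qquad r\in[0,m].
$$
We compare it with
$$
Z_T(r)=W^{(k)}(r)+C^{1/2}h(r),\qquad h(r)=\frac1\sigma\int_0^r\Big(g(v)-\frac1v\int_0^vg(s)\,ds\Big)dv,
$$
where $W^{(k)}$ is a $k$-dimensional standard Brownian motion and $C$ is the deterministic matrix in the assumptions below. We put $z_t=C^{-1/2}x_t$.

**Assumption 1.** The errors are martingale differences with respect to $\mathcal F_t=\sigma(x_{j+1},u_j:j\le t)$. The symmetric matrix $C$ has eigenvalues in $[1/K,K]$. The quantity $G=1+\sup_r|g(r)|+\mathrm{TV}(g)$, where TV is total variation in the Euclidean norm, is $O(\log 2k)$.

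**Assumption 2.**

(a) $\mathbb E|x_{ti}u_t|^4\le K$ for all $t$ and $i$. There is a sequence $\delta=\delta_T$ with $k/\sqrt T=o(\delta)$ and $\delta\log^6(2k)\to0$ such that
$$
\max_{t\le n}\Big|\sum_{j\le t}u_j^2z_jz_j'-t\sigma^2I\Big|=o_P(T\delta).\tag{1}
$$

(b) One of the following holds.

- (i) $k$, $C$ and $g$ are fixed, $\mathbb E|x_t|^4\le K$, $\widehat C_t\succeq I/K$ for $t>k$, and $\widehat C_{\lfloor rT\rfloor}\to C$ in probability for every $r\in(0,m]$.
- (ii) There is $N=N_T\ge k$ with $NL^3=o(\sqrt T)$ such that, with probability tending to one,
$$
\Big|\sum_{s<j\le t}(z_jz_j'-I)\Big|\le\sqrt{N(t-s)}+N\qquad\text{for all }0\le s<t\le n.\tag{2}
$$

For independent regressors with $\mathbb E[z_tz_t']=I$ and $|z_t|^2\le Kk$, the matrix Bernstein inequality gives (2) with $N=O(k\log T)$. Lemma 3 verifies (2) for mixing regressors.

**Theorem 1.** *Under Assumptions 1 and 2, there is a Brownian motion $W^{(k)}$ such that*
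$$
\sup_{r\in[0,m]}\|Q_T(r)-Z_T(r)\|=o_P(1).
$$

*Remark 1.* For fixed $k$, $C$ and $g$, the conclusion is equivalent to $Q_T\Rightarrow W^{(k)}+C^{1/2}h$. We read the condition $\Omega=\sigma^2C$ of Otto and Breitung in the usual sense that $T^{-1}\sum_{t\le T}u_t^2x_tx_t'\to\sigma^2C$ in probability. By monotonicity of the partial sums, (1) then holds if $\delta$ tends to zero slowly enough. Their bounded eighth moments imply our fourth moment conditions, so case (i) contains their Theorem 1.

## 3 Backward CUSUM with more than $\sqrt T$ regressors

### 3.1 The invariance principle

To go further we require weak dependence and higher moments.

**Assumption 3.** We have $k\le T^{1-\epsilon_0}$ for some $\epsilon_0>0$, and the following hold for all unit vectors $\theta$.

(a) For every $q$ there is a constant $K_q$ with $\|\theta'x_t\|_q+\|u_t\|_q\le K_q$.

(b) The strong mixing coefficients of $(x_t,u_t)$ satisfy $\alpha(\lceil T^\epsilon\rceil)=O(T^{-D})$ for all $\epsilon,D>0$.

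(c) There is a strictly stationary sequence $(x_t^0,u_t)$ with $\mathbb E[x_t^0x_t^{0\prime}]=C$ and $\mathbb E[u_t^2x_t^0x_t^{0\prime}]=\sigma^2C$ such that $\|\theta'(x_t-x_t^0)\|_4\le KG/\sqrt T$.

Part (c) allows for lagged dependent variables, which are not exactly stationary under a local alternative. An example is one equation of a centered Gaussian VAR(1) whose coefficient matrix has norm bounded away from one and whose innovation covariance has eigenvalues in $[1/K,K]$. We call the regressors *strictly exogenous* if $\mathbb E[u_t\mid\mathcal F_{t-1},x_1,\dots,x_n]=0$ for all $t$.

Define the stacked backward CUSUM detector
$$
SBQ_{s,t}=\frac1{\widehat\sigma_T\sqrt T}\,\widehat C_{t\vee T}^{-1/2}\sum_{s<j\le t}x_jw_j .
$$
For $t\le T$ it equals $Q_T(t/T)-Q_T(s/T)$, the detector of Otto and Breitung, and $t=T$ gives their backward CUSUM. For $t>T$ we update the normalizing matrix, whereas they keep $\widehat C_T$. The update is available in real time, and the bias cancellation in Lemma 5 uses it.

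**Theorem 2.** *Let Assumptions 1 and 3 hold, and fix $\epsilon>0$ and $r_0\in(0,1]$. There is a Brownian motion $W^{(k)}$ with the following properties.*

*(a) The whole process satisfies*
$$
\sup_{r\in[0,m]}\|Q_T(r)-Z_T(r)\|=O_P\Big(T^\epsilon\Big\{\Big(\frac kT\Big)^{1/8}+\frac k{T^{1/2}}\Big\}\Big).
$$

*(b) The backward detectors satisfy*
$$
\max_{r_0T\le s<t\le mT}\big\|SBQ_{s,t}-Z_T(\tfrac tT)+Z_T(\tfrac sT)\big\|=O_P\Big(T^\epsilon\Big\{\Big(\frac kT\Big)^{1/8}+\frac{k^2}{T^{3/2}}\Big\}\Big).
$$

*(c) If the regressors are strictly exogenous, then (a) holds without the term $k/T^{1/2}$.*

In (b), the first $r_0T$ observations are still used to estimate $\beta$. Only their residuals are left out of the sums. In monitoring this happens automatically, since $s\ge T$.

### 3.2 R- and M-tests

The forward, backward and stacked backward statistics with a fixed endpoint all have the form
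$$
\Psi_T=\max_{(s,t)\in\mathcal I_T}\frac{\|Q_T(t/T)-Q_T(s/T)\|}{d_{s,t}}.
$$
Here $\mathcal I_T$ is a set of integer pairs $0\le s<t\le mT$ that contains a pair with $t-s\ge T/K$, and the boundary values $d_{s,t}$ lie in $[1/K,K]$. Let $\Psi_T^0$ be the same functional of $Z_T$, and let $\lambda_\alpha$ be its $(1-\alpha)$ quantile when $g=0$. By independence of the coordinates, $\lambda_\alpha$ is the $(1-\alpha)^{1/k}$ quantile of the functional of a scalar Brownian motion.

**Theorem 3.** *Let Assumptions 1 and 3 hold, and suppose that one of the following is true for some $\eta>0$:*

- *(a) $k\le T^{1/2-\eta}$;*
- *(b) $k\le T^{3/4-\eta}$, all pairs in $\mathcal I_T$ have $s\ge r_0T$, and $\Psi_T$ is computed from $SBQ_{s,t}$;*
- *(c) the regressors are strictly exogenous.*

*Then $P(\Psi_T>\lambda_\alpha)-P(\Psi_T^0>\lambda_\alpha)\to0$ for each $\alpha\in(0,1)$. In particular, the asymptotic size is $\alpha$.*

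## 4 Sharpness of the exponents

A single model shows that the exponents $1/2$ and $3/4$ are sharp. Let
$$
y_t=u_t\sim NID(0,1),\qquad x_t=(1,y_{t-1},\zeta_t')'.\tag{3}
$$
The $k-2$ coordinates of $\zeta_t$ are centered stationary Gaussian sequences, independent of each other and of the errors. Their autocovariances are $\rho_0=1$, $\rho_{\pm2}=\rho_{\pm3}=1/4$, and zero at all other lags. Such sequences exist because $1+\frac12\cos2\omega+\frac12\cos3\omega\ge0$. Model (3) satisfies the null hypothesis and Assumptions 1 and 3, with $C=I$ and $\sigma=1$.

**Theorem 4.**

*(a) In model (3), let $k=\lfloor T^\kappa\rfloor$ with $1/2<\kappa<1$. Then, for every $\epsilon>0$,*
$$
P\Big(\sup_{r\le1}\|Q_T(r)\|\ge T^{\kappa-1/2-\epsilon}\Big)\to1.
$$
*The size of the untrimmed forward, backward and stacked backward R-tests tends to one.*

*(b) In model (3), let $k/T^{3/4}\to\kappa\in(0,\infty)$. Then, for $r\in(0,1)$,*
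$$
e_2'\big(Q_T(1)-Q_T(r)\big)\ \xrightarrow{d}\ \mathcal N\Big(-\frac{\kappa^2}{16}\Big(\frac1r-1-\frac{\log r}2\Big),\ 1-r\Big).
$$

*(c) In any model with $k<T$, the relation $\sup_{r\le1}\|Q_T(r)-W^{(k)}(r)\|=o_P(1)$ implies $k\log(2k)=o(T)$.*

Thus, for exponents strictly between $1/2$ and $3/4$, the untrimmed tests can reject a true null hypothesis with probability tending to one, while the trimmed tests have the correct size.

## 5 Conclusion

The invariance principle for recursive residuals extends to growing dimension. The critical exponent is $1/2$ for the whole process, $3/4$ for trimmed backward sums, and $1$ under strict exogeneity. The results beyond $\sqrt T$ use mixing and moment conditions that the fixed-dimensional theorem does not need. We do not claim that the exponent $1/8$ in the error bound is optimal, and we have not treated infinite horizons.

## Appendix: Technical proofs

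We rescale the response so that $\sigma=1$. Recursive residuals do not change when $x_t'\beta_0$ is subtracted from $y_t$ or when $x_t$ is replaced by $z_t$. We may therefore take $y_t=u_t+z_t'\gamma_t$ with $\gamma_t=T^{-1/2}C^{1/2}g(t/T)$. Put
$$
\xi_t=z_tu_t,\quad \Delta_t=z_tz_t'-I,\quad S_t=\sum_{j\le t}z_jz_j',\quad H_t=S_t-tI,\quad \Gamma_v=\widehat C_v^{-1/2}C^{1/2}.
$$
For an arbitrary response sequence, define
$$
X_t=\sum_{j\le t}z_jw_j,\quad Y_t=\sum_{j\le t}z_jy_j,\quad b_t=S_t^{-1}Y_t,\quad \mathcal KY_t=Y_t-\sum_{1\le s<t}\frac{Y_s}s .
$$
For given regressors these quantities are linear in the response. Superscripts $u$ and $\gamma$ refer to the responses $u_t$ and $z_t'\gamma_t$, so that $Q_T(t/T)=\widehat\sigma_T^{-1}T^{-1/2}\Gamma_T(X_t^u+X_t^\gamma)$. For an interval $B=(s,t]$ of length $\ell(B)$, a subscript $B$ denotes the increment over $B$.

Let $t_0$ be the first time at which $S_t$ is invertible. The updating formula for residual sums of squares (Brown et al., 1975) gives, for $t\ge t_0$,
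$$
\sum_{s\le t}w_s^2=RSS_t-RSS_{t_0}\le\sum_{s\le t}y_s^2.\tag{4}
$$
Let $M_\lambda=(I+\lambda C^{-1})^{-1}$, so that $|M_\lambda|\le\min(1,K/\lambda)$. If $|H_v|<v$, the formula $A^{-1/2}=\pi^{-1}\int_0^\infty\lambda^{-1/2}(A+\lambda I)^{-1}d\lambda$ yields
$$
\Gamma_v=I+\frac1\pi\int_0^\infty\lambda^{-1/2}C^{-1/2}M_\lambda\sum_{l\ge1}\Big(-\frac{H_v}vM_\lambda\Big)^l\,d\lambda.\tag{5}
$$
In particular, (2) with $N=o(T)$ implies $|\Gamma_v-I|\le c\sqrt{N/T}$ for $T\le v\le n$.

### A.1 Auxiliary lemmas

The first lemma is deterministic. Its dyadic argument follows the idea of Young's (1936) integral. Dyadic intervals are those of the form $(j2^p,(j+1)2^p]$.

**Lemma 1.** *Let (2) hold with $N\ge1$, and let $J_0\le n$ be the smallest power of two with $J_0\ge16N$. For any response, put $R_J^2=\sum_{s\le J}y_s^2$ and $U_J^2=\sum_B|Y_B|^2$, where $B$ runs over all dyadic subintervals of $(0,J]$. Then*
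$$
\max_{t\le n}|X_t-\mathcal KY_t|\le c\sum_J\Big(L^{3/2}\sqrt{N/J}\;U_J+NJ^{-1/2}R_J\Big),
$$
*where $J$ runs over the powers of two in $[J_0,n]$.*

*Proof.* By (2), $|S_B|\le2(\ell(B)+N)$ for every interval $B$, and $S_t\succeq tI/2$ for $t\ge J_0$. Writing $(0,s]$ as a union of at most $cL$ dyadic intervals gives $|Y_s|\le c\sqrt L\,U_J$ for $s\le J$. For $t\le J_0$ we therefore have $|\mathcal KY_t|\le cL^{3/2}U_{J_0}$ and, by (4), $|X_t|\le|S_{J_0}|^{1/2}R_{J_0}$. Both bounds are covered by the term $J=J_0$.

Now let $J\ge J_0$ be a power of two and $t\in(J,2J]$. Write $U=U_{2J}$ and $R=R_{2J}$. The increment of $X-\mathcal KY$ over $(J,t]$ equals
$$
-\sum_{J<s\le t}(f_s^{-1}-1)z_sw_s+\sum_{J<s\le t}\frac{H_{s-1}b_{s-1}}{s-1}-\sum_{J<s\le t}\Delta_sb_{s-1}.\tag{6}
$$
Since $0\le f_s^{-1}-1\le cN/J$, the first sum has norm at most $c|S_{2J}|^{1/2}(N/J)R\le cNJ^{-1/2}R$. Since $|H_{s-1}|\le c\sqrt{NJ}$ and $|b_{s-1}|\le c\sqrt L\,U/J$, the second has norm at most $c\sqrt{LN/J}\,U$.

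For the third sum, note that $H_B^2\preceq4N\ell(B)I$ if $\ell(B)\ge N$. Otherwise $H_B^2\preceq S_B^2+\ell(B)^2I\preceq4NS_B+N\ell(B)I$. Hence $\sum_BH_B^2\preceq cNJ\,I$ for any disjoint intervals in $(0,2J]$. For arbitrary vectors $a_B$, this gives
$$
\Big|\sum_BH_Ba_B\Big|\le c\sqrt{NJ}\Big(\sum_B|a_B|^2\Big)^{1/2}.\tag{7}
$$

For $2^p\le J$, let $s_p$ be the left endpoint of the dyadic interval of length $2^p$ that contains $s$. Then $b_{s-1}=b_J+\sum_{2^p<J}(b_{s_p}-b_{s_{p+1}})$. On a dyadic interval of length $2^p$, the $p$-th difference is either zero or the increment of $b$ over the left sibling of that interval. By (7), the third sum in (6) has norm at most
$$
c\sqrt{NJ}\Big(|b_J|+\sum_pV_p\Big),\qquad V_p^2=\sum_B|b_B|^2,
$$
where the last sum is over the dyadic $B\subset(J,2J]$ of length $2^p$.

For $B=(i,j]$ we have $b_B=S_j^{-1}Y_B-\Phi_BY_i$, where $\Phi_B=S_i^{-1}-S_j^{-1}$. These matrices are additive in $B$ and satisfy $0\preceq\Phi_B\preceq(2/J)I$. Therefore
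$$
V_p\le\frac{2U}J+\sqrt{\frac2J}\Big(\sum_{J<s\le2J}Y_{s_p}'\Phi_{\{s\}}Y_{s_p}\Big)^{1/2}.
$$
The last factor is a seminorm of the sequence $(Y_{s_p})_s$. Telescope $Y_{s_p}=Y_J+\sum_{p'\ge p}(Y_{s_{p'}}-Y_{s_{p'+1}})$ and use the additivity of $\Phi$. The seminorm is then at most
$$
\sqrt{2/J}\,\Big\{|Y_J|+\sum_{p'}\Big(\sum_{\ell(B)=2^{p'}}|Y_B|^2\Big)^{1/2}\Big\}\le c\sqrt{L/J}\,U,
$$
with $B$ again dyadic in $(J,2J]$. So $V_p\le c\sqrt L\,U/J$, and the third sum is at most $cL^{3/2}\sqrt{N/J}\,U$. Summing over $J$ completes the proof. ∎

**Lemma 2.** *Let Assumption 1 hold, with $\mathbb E|\xi_t|^2\le ck$, $\mathbb Eu_t^2\le c$ and $\sum_{t\le T}u_t^2=T+O_P(T\delta)$. Suppose that (2) holds with probability tending to one, where $k\le N=o(T)$. Then*

- *(a) $\max_{t\le n}|T^{-1/2}X_t^\gamma-C^{1/2}h(t/T)|=O_P(GL^2\sqrt{N/T})$;*
- *(b) $\max_{t\le n}|X_t^u-\mathcal KY_t^u|=O_P(L^3N)$ and $\max_{t\le n}|X_t^u|=O_P(\sqrt{kT}+L^3N)$;*
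- *(c) $\widehat\sigma_T-1=O_P(\delta+L^6N/T+G/\sqrt T)$.*

*Proof.* We work on the event (2).

(a) First take a step sequence $\gamma_s=\theta1_{\{s\ge j\}}$ with $|\theta|=1$, and put $\bar Y_t=\sum_{s\le t}\gamma_s$. We have $R_J^2\le cJ$. Also $U_J^2\le cLJ^2$, because $|S_B\theta|^2\le|S_B|\,\theta'S_B\theta$. Lemma 1 gives $|X_t-\mathcal KY_t|\le cL^2\sqrt{Nn}$. Moreover, $|Y_t-\bar Y_t|\le c\sqrt{Nn}$, and $\mathcal K$ increases the supremum norm by a factor of at most $cL$. Hence $|X_t-\mathcal K\bar Y_t|\le cL^2\sqrt{Nn}$.

The actual sequence $\gamma$ is a sum of steps whose sizes add up to at most $cG/\sqrt T$. By linearity, $|X_t^\gamma-\mathcal K\bar Y_t|\le cGL^2\sqrt N$. Finally, $|\sum_{s\le t}g(s/T)-T\int_0^{t/T}g|\le G$, which implies $|T^{-1/2}\mathcal K\bar Y_t-C^{1/2}h(t/T)|\le cGL/T$.

(b) Orthogonality of the $\xi_t$ gives $\mathbb EU_J^2\le cLkJ$, and $\mathbb ER_J^2\le cJ$. The first claim follows from Lemma 1. For the second, use Doob's inequality and $\mathbb E|Y_s^u|\le c\sqrt{ks}$.

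(c) By (4), the residuals of the response $z_t'\gamma_t$ have Euclidean norm at most $cG$, as one sees by decomposing $\gamma$ into steps. They therefore change the sample standard deviation by at most $cG/\sqrt T$. For the response $u_t$, (4) gives
$$
\Big|\sum_{t\le T}(w_t^2-u_t^2)\Big|\le Y_T^{u\prime}S_T^{-1}Y_T^u+\sum_{t\le J_0}u_t^2=O_P(N).
$$
Since $x_{t1}=1$, we also have $|\sum_{t\le T}w_t|\le c|X_T^u|$. Now apply (b). ∎

From here on, $A\prec B$ means that $P(|A|>T^\epsilon B)=O(T^{-D})$ for all $\epsilon,D>0$, uniformly in the indices and deterministic parameters involved. This relation survives maxima over polynomially many terms. The notation, and the use of high moments to estimate entries of matrix products, come from random matrix theory (see Bloemendal et al., 2014).

A *letter* with index $i$ is one of the matrices $\Delta_i$, $\xi_i\xi_i'-I$ and $\xi_ie_1'$. A *form of degree $p$ at scale $J$* is a sum
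$$
F=\sum_{i_1,\dots,i_p\le n}\phi(i_1,\dots,i_p)\;\theta'A_{i_1}M_1A_{i_2}\cdots M_{p-1}A_{i_p}\vartheta,\qquad|\phi(i_1,\dots,i_p)|\le\prod_{j=1}^p\frac1{i_j\vee J}.
$$
Each position carries a letter $A$ of a fixed type. The coefficients $\phi$ are deterministic, and so are $\theta$, $\vartheta$ and the $M_j$, which have norm at most one.

**Lemma 3.** *Let Assumptions 1 and 3 hold. Fix $p$, let $k\le J\le n$, and put $\varrho=k/J$. Every form of degree $p$ at scale $J$ satisfies*
$$
F-\mathbb EF\prec k^{-1/2}\varrho^{p/2},\qquad\mathbb EF\prec\varrho^{\lceil p/2\rceil}+k^{-1/2}\varrho^{p/2}.
$$
*Moreover, for all intervals $B\subset(0,n]$,*
$$
|H_B|+\Big|\sum_{i\in B}(\xi_i\xi_i'-I)\Big|\prec\sqrt{k\ell(B)}+k.\tag{8}
$$

*Proof.* Fix an even integer $q$ and put $a=\lceil T^\epsilon\rceil$. Expand $\mathbb E(F-\mathbb EF)^q$ into terms $\mathbb E\prod_{j=1}^q(\Pi_j-\mathbb E\Pi_j)$, where each $\Pi_j$ is a monomial $\theta'A_{i_1}\cdots A_{i_p}\vartheta$. Join two of the $pq$ positions if their indices differ by at most $a$, and call the connected components *clusters*.

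*Step 1: decoupling.* Written in coordinates, each term is a sum of polynomially many products of scalar variables with bounded moments. At each gap between clusters, apply the inequality $|\mathrm{Cov}(U,V)|\le8\alpha(a)^{1/2}\|U\|_4\|V\|_4$ (Hall and Heyde, 1980, Corollary A.2). Up to a total error $O(T^{-D})$ for every $D$, we may then treat different clusters as independent, also in the centering constants. After this replacement, a term vanishes unless every monomial shares a cluster with another monomial.

*Step 2: one monomial.* Consider a monomial with $p'\ge1$ letters, in which $\lambda$ pairs of adjacent letters lie in a common cluster. We claim that
$$
\|\Pi\|_q\le c\,k^{(p'-1+\lambda)/2}.\tag{9}
$$
Each letter is a rank one matrix, possibly minus $I$. If we choose the rank one part of every letter, the monomial becomes a product of two linear forms with bounded moments and $p'-1$ bilinear forms such as $z_i'Mz_j$. Every moment norm of a bilinear form is at most $ck$. If $i$ and $j$ lie in different clusters, it is at most $c\sqrt k$, by conditioning on one of the two vectors. Hölder's inequality gives (9) for this product. Choosing $-I$ for some letters either deletes bilinear forms at the ends or merges two or more of them into one of size at most $ck$. Neither change increases the bound.

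*Step 3: removing clusters.* A *run* is a maximal string of adjacent letters of one monomial that lie in the same cluster. Suppose that a cluster consists of a single run of $\nu$ letters. We integrate it out. This affects only one monomial and preserves its mean. The run is replaced by a deterministic matrix of norm at most $c\omega_\nu$, where
$$
\omega_1=G/\sqrt T,\qquad\omega_\nu=k^{\nu-1}\quad(\nu\ge2),
$$
by Assumption 3(c) and (9), respectively. Runs may merge as a result. We repeat the operation until every remaining cluster has at least two runs. No monomial disappears, because each shares a cluster with another one.

A remaining cluster with $\nu$ letters contains at most $\nu-2$ adjacent pairs. It thus contributes at most $\nu-1$ to the sum of $(p'+\lambda)/2$ over the monomials. Hölder's inequality and (9) now bound the term by
$$
c\,k^{-q/2}\prod_{\text{all clusters}}\omega_\nu.\tag{10}
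$$

*Step 4: summation.* There are boundedly many partitions of the positions into clusters. For a cluster with $\nu\ge2$, the weights $\prod(i\vee J)^{-1}$ sum to at most $ca^{\nu-1}\sum_i(i\vee J)^{-\nu}\le ca^{\nu-1}J^{1-\nu}$. Multiplied by $\omega_\nu$, this is $ca^{\nu-1}\varrho^{\nu-1}\le ca^{\nu-1}\varrho^{\nu/2}$. A cluster with $\nu=1$ contributes at most $cLG/\sqrt T\le cLG\,k^{-1/2}\varrho^{1/2}$. Therefore
$$
\|F-\mathbb EF\|_q\le c\,(aLG)^p\,k^{-1/2}\varrho^{p/2}.
$$
Since $\epsilon$ and $q$ are arbitrary, the first claim follows.

For $\mathbb EF$, apply the same steps to a single uncentered monomial. Its mean is at most $c\prod\omega_\nu$ in absolute value, with an additional factor $k^{-1/2}$ if Step 3 does not remove all letters. A partition without singletons has at most $\lfloor p/2\rfloor$ clusters and contributes $\prec\varrho^{\lceil p/2\rceil}$. A partition with a singleton contributes $\prec k^{-1/2}\varrho^{p/2}$.

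To prove (8), shift the time origin to the left end of $B$ and take $J=\ell(B)\vee k$. The diagonal entries of $(H_B/J)^{2p}$ are forms, so $\mathbb E\,\mathrm{tr}(H_B^{2p})\prec k(kJ)^p$ for every $p$. Markov's inequality gives $|H_B|\prec\sqrt{kJ}$. The second sum is treated in the same way. ∎

The next lemma is a coarse Gaussian coupling. It combines the Skorokhod embedding with the known device of completing a quadratic variation by independent Gaussian noise (see Belloni and Oliveira, 2018; Cattaneo et al., 2022).

**Lemma 4.** *Let Assumption 1 hold. Suppose that either Assumption 2(a) holds, or Assumption 3 holds and $\delta=T^\epsilon\sqrt{k/T}\to0$ for some $\epsilon>0$. Then there is a Brownian motion $W^{(k)}$ with*
$$
\sup_{r\le m}\big\|T^{-1/2}\mathcal KY^u_{\lfloor rT\rfloor}-W^{(k)}(r)\big\|=O_P\big(\delta^{1/4}\log^{3/2}(2k/\delta)\big).
$$

*Proof.* Condition (1) holds in both cases, in the second by (8). In both cases we also have $\delta\ge\sqrt{k/T}$ for large $T$.

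*Step 1: embedding.* A centered variable $u$ can be represented as a Brownian motion stopped at a time $\tau$ with $\mathbb E\tau=\mathbb Eu^2$ and $\mathbb E\tau^q\le c_q\mathbb E|u|^{2q}$ (Hall and Heyde, 1980, Theorem A.1). Apply this successively to the conditional laws of the $u_t$, drawing each new regressor from its conditional law with independent randomness. We obtain a scalar Brownian motion $\mathsf B$ and stopping times $\tau_t$ such that $u_t=\mathsf B(\tau_t)-\mathsf B(\tau_{t-1})$ and $z_t$ is known at time $\tau_{t-1}$.

Put $d_t=\tau_t-\tau_{t-1}-u_t^2$. Then $\mathcal A_t=\sum_{j\le t}d_jz_jz_j'$ is a martingale. Under Assumption 2(a), Doob's inequality in the Frobenius norm gives $\max_t|\mathcal A_t|=O_P(k\sqrt T)$. Under Assumption 3, we use the inequality of Pisier and Xu (1997) for symmetric matrix martingales, which states that
$$
\mathbb E\,\mathrm{tr}(\mathcal A_t^{2q})\le c_q\,\mathbb E\,\mathrm{tr}\Big[\Big(\sum_{j\le t}(\mathcal A_j-\mathcal A_{j-1})^2\Big)^q\Big],\qquad q\in\mathbb N.
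$$
The inner sum has norm at most $|S_n|\max_jd_j^2|z_j|^2\prec kT$, and its moments are polynomially bounded. Hence $\max_t|\mathcal A_t|\prec\sqrt{kT}$.

Let $\mathcal M$ be the integral with respect to $\mathsf B$ of the process that equals $z_t$ on $(\tau_{t-1},\tau_t]$. Then $\mathcal M(\tau_t)=Y_t^u$. By (1) and the preceding bounds, with probability tending to one,
$$
\max_{t\le n}|\langle\mathcal M\rangle_{\tau_t}-tI|\le T\delta/4.\tag{11}
$$

*Step 2: completion.* Split $(0,n]$ into $O(\delta^{-1/2})$ blocks of lengths $\ell_j\le\lceil T\sqrt\delta\rceil$. Within block $j$, stop the increment of $\mathcal M$ if the norm of its quadratic variation reaches $\ell_j+T\delta$. Let $\mathcal M_j$ be the stopped increment and $\Sigma_j$ its quadratic variation. With independent standard normal vectors $\chi_j$, put
$$
\psi_j=\mathcal M_j+\big((\ell_j+T\delta)I-\Sigma_j\big)^{1/2}\chi_j .
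$$
By optional stopping, $\exp(\mathrm i\theta'\mathcal M_j+\theta'\Sigma_j\theta/2)$ has mean one given the past at the start of the block. Hence the $\psi_j$ are independent and $\mathcal N(0,(\ell_j+T\delta)I)$ distributed. Let $V$ be a Brownian motion with block increments $(\ell_j/(\ell_j+T\delta))^{1/2}\psi_j$.

On the event (11), no block is stopped early. The difference between $Y^u$ and $V$ then has three sources: the added noise, the rescaling, and the oscillations within blocks. In each coordinate, each of these has conditional variance or quadratic variation at most $cT\sqrt\delta$. The exponential martingale inequality and a union bound over coordinates and blocks give
$$
\sup_{v\le n}\|Y^u_{\lfloor v\rfloor}-V(v)\|=O_P\big(\sqrt T\,\delta^{1/4}\log^{1/2}(2k/\delta)\big).\tag{12}
$$

*Step 3: transformation.* The process $\widetilde V(v)=V(v)-\int_0^vs^{-1}V(s)\,ds$ is a Brownian motion; Otto and Breitung (2023, Lemma 5) compute its covariance. Set $W^{(k)}(r)=T^{-1/2}\widetilde V(rT)$.

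Replacing the sum in $\mathcal KY^u$ by an integral costs at most $\sum_s|Y_s^u|/s^2+\max_s|Y_s^u|/s$, which is $O_P(\sqrt k)$ by the Hájek–Rényi inequality. For both $Y^u$ and $V$, the range $s\le T\delta/k$ contributes at most $c\sqrt{T\delta}$ to the integral in expected norm. On the remaining range, (12) applies with an additional factor $\log(nk/(T\delta))$. ∎

The last lemma contains the bias cancellation.

**Lemma 5.** *Let Assumptions 1 and 3 hold, and fix $\epsilon>0$. Let $kT^\epsilon\le J<t\le\min(2J,n)$, $T\le v\le n$ and $|\theta|=1$. There is a deterministic number $\Lambda=\Lambda(\theta,J,t,v)$ such that*
$$
\theta'\Gamma_v(X_t^u-X_J^u)-\theta'(\mathcal KY_t^u-\mathcal KY_J^u)-\Lambda\prec\sqrt k .
$$
*In general $\Lambda\prec k$. If $t\le v$, then $\Lambda\prec\sqrt k+k^2/J$. Under strict exogeneity, $\Lambda=0$.*

*Proof.* We drop the superscript $u$.

*Step 1: expansion.* For $J\le s<t$, put $P_s=z_{s+1}z_{s+1}'=I+\Delta_{s+1}$. Then
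$$
z_{s+1}w_{s+1}=\sum_{l\ge0}\binom{-1/2}l(P_sS_s^{-1})^l\big(\xi_{s+1}-P_sS_s^{-1}Y_s\big),\qquad S_s^{-1}=\frac1s\sum_{l\ge0}\Big(-\frac{H_s}s\Big)^l.\tag{13}
$$
By (8), the norms of $H_s/s$, $P_sS_s^{-1}$ and $H_v/v$ are all $\prec T^{-\epsilon/2}$. The series (5) and (13) can therefore be truncated at a fixed order, depending on $\epsilon$, with total error $\prec1$.

Multiply out the truncated series. Apart from deterministic matrices and the integral in (5), which has bounded total weight, each term is a sum over $s$ of a product of factors
$$
H_v/v,\qquad H_s/s,\qquad\Delta_{s+1}/s,\qquad I/s,
$$
followed by $\xi_{s+1}$ or $Y_s$. Let $j$ be the number of factors $I/s$. If the product contains a letter with index $s+1$, the term is a bounded multiple of $J^{1-j}F$, where $F$ is a form at scale $J$. Otherwise $j\ge1$, the sum over $s$ is absorbed into the coefficients, and the term is a bounded multiple of $J^{2-j}F$.

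Call a term *principal* if its power of $J$ is one. By Lemma 3, all other terms are $\prec1$. The principal terms of degree one add up to
$$
\theta'\sum_{J\le s<t}(\xi_{s+1}-Y_s/s)=\theta'(\mathcal KY_t-\mathcal KY_J).
$$
Let $\Lambda$ be the sum of the means of the principal terms of degree $p\ge2$. By Lemma 3, each of these terms differs from its mean by $\prec Jk^{-1/2}(k/J)^{p/2}\le\sqrt k$. Its mean is $\prec k$ for $p=2$ and $\prec\sqrt k+k^2/J$ for $p\ge3$. Every monomial is a single error $u_i$ times a function of the regressors, so all means vanish under strict exogeneity.

*Step 2: degree two.* It remains to show that the means of degree two add up to $\prec\sqrt k$ when $t\le v$. The principal terms of degree two are obtained from
$$
-\sum_s\frac{\Delta_{s+1}\xi_{s+1}}{2s},\qquad\sum_s\Big(\frac{H_sY_s}{s^2}-\frac{\Delta_{s+1}Y_s}s\Big),\qquad\frac{H_v}vM_\lambda\sum_s\Big(\xi_{s+1}-\frac{Y_s}s\Big),\tag{14}
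$$
where the last one is integrated as in (5).

Let $|M|\le1$ and $a=\lceil T^{\epsilon'}\rceil$ with $0<\epsilon'<\epsilon$. The martingale property gives $\mathbb E[\Delta_iM\xi_j]=0$ for $i\le j$, so the first sum in (14) has mean zero. For $i-j>a$, this expectation is $O(T^{-D})$ by mixing. For $1\le i-j\le a$, Assumption 3(c) and Hölder's inequality give
$$
\mathbb E[\Delta_iM\xi_j]=\mu_{i-j}(M)+O(kG/\sqrt T),\qquad|\mu_l(M)|\le ck,
$$
where $\mu_l(M)=\mathbb E[z_{j+l}^0z_{j+l}^{0\prime}Mz_j^0u_j]$ and $z_j^0=C^{-1/2}x_j^0$. By stationarity, $\mu_l(M)$ does not depend on $j$. Put $\mu(M)=\sum_{l=1}^a\mu_l(M)$ and $\varepsilon_T=a^2k/J+akG/\sqrt T$.

Both $\mathbb E[H_sY_s]/s$ and $\mathbb E[\Delta_{s+1}Y_s]$ equal $\mu(I)+O(\varepsilon_T)$. The second sum in (14) thus has mean $O(\varepsilon_T)$.

For the third, write $\sum_s(\xi_{s+1}-Y_s/s)=\sum_{j\le t}\phi_j\xi_j$. Here $|\phi_j|\le1$ and $\sum_j\phi_j=0$. For $j\le v-a$ we have $\mathbb E[H_vM_\lambda\xi_j]=\mu(M_\lambda)+O(akG/\sqrt T)$. Since $t\le v$, there are at most $a$ other indices $j$, and each contributes $O(ak)$. The terms $\mu(M_\lambda)$ cancel, so this mean is also $O(\varepsilon_T)$. Finally, $\varepsilon_T\le ca^2G\sqrt k$, and $\epsilon'$ is arbitrary. ∎

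### A.2 Main proofs

#### Proof of Theorem 1

In case (ii), Lemmas 2 and 4 give $\sup_r\|T^{-1/2}X_{\lfloor rT\rfloor}-Z_T(r)\|=o_P(1)$. Here we use that $h$ is Lipschitz with constant $cG$. Multiplication by $\Gamma_T$ changes $T^{-1/2}X_t$ by $O_P(\sqrt{N/T}\,(\sqrt k+G))=o_P(1)$. Since $\sup_r\|Z_T(r)\|=O_P(\log2k)$, Lemma 2(c) shows that division by $\widehat\sigma_T$ is also negligible.

In case (i), the terms with $s\le k+1$ are $O_P(1)$. For $s>k+1$ we have $1-f_s\le c|z_s|^2/s$, and so $\mathbb E[(1-f_s)(|z_sy_s|+|z_s|^2)]\le c/s$. Uniformly in $t\le mT$ and $r\le m$, it follows that
$$
X_t=Y_t-\sum_{k+1<s\le t}f_sz_sz_s'b_{s-1}+O_P(L),\qquad\frac1T\sum_{k+1<s\le rT}f_sz_sz_s'=rI+o_P(1).
$$
The second process has total variation $O_P(1)$. By (12) and the decomposition of $\gamma$ into steps,
$$
T^{-1/2}Y_{\lfloor rT\rfloor}\Rightarrow\Upsilon(r)=V(r)+C^{1/2}\int_0^rg(s)\,ds,
$$
where $V$ is a Brownian motion. Hence $\sqrt T\,b_{\lfloor rT\rfloor}\Rightarrow\Upsilon(r)/r$ on $[\epsilon,m]$. This limit is continuous, so approximation by step functions gives, jointly with the above,
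$$
T^{-1/2}\sum_{\epsilon T<s\le rT}f_sz_sz_s'b_{s-1}\Rightarrow\int_\epsilon^r\frac{\Upsilon(v)}v\,dv .
$$
Since $\mathbb E|b_s|^2\le c/s$, the terms with $s\le\epsilon T$ contribute at most $c\sqrt\epsilon$ in expected norm. Letting $\epsilon\to0$, we obtain $T^{-1/2}X_{\lfloor rT\rfloor}\Rightarrow\Upsilon(r)-\int_0^rv^{-1}\Upsilon(v)\,dv$, and this limit has the law of $W^{(k)}+C^{1/2}h$.

Finally, $\Gamma_T\to I$ in probability, and the proof of Lemma 2(c) with $J_0=k+1$ gives $\widehat\sigma_T\to1$. Skorokhod's representation theorem turns weak convergence to a continuous limit into the asserted coupling. ∎

#### Proof of Theorem 2

Choose $\epsilon_1>0$ small compared with $\epsilon$ and $\epsilon_0$. Put $N=\lceil kT^{\epsilon_1}\rceil$ and $\delta=T^{\epsilon_1}\sqrt{k/T}$. By (8), condition (1) holds, and (2) holds with probability tending to one. Since $x_{t1}=1$, condition (1) includes $\sum_{t\le T}u_t^2=T+o_P(T\delta)$. Thus Lemmas 2 and 4 apply, and we take $W^{(k)}$ from Lemma 4.

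By these lemmas and (5), each of the following replacements costs $O_P(T^\epsilon(k/T)^{1/8})$, uniformly in $t$ and in $v\in[T,n]$:

- $T^{-1/2}\Gamma_vX_t^\gamma$ by $C^{1/2}h(t/T)$;
- $T^{-1/2}\mathcal KY_t^u$ by $W^{(k)}(t/T)$;
- $Z_T/\widehat\sigma_T$ by $Z_T$.

It remains to bound $T^{-1/2}\mathcal R_{t,v}$, where $\mathcal R_{t,v}=\Gamma_vX_t^u-\mathcal KY_t^u$. For $N\le s<t$, split $(s,t]$ into $O(L)$ intervals $(J,t']$ with $t'\le2J$, and apply Lemma 5 with $\theta=e_1,\dots,e_k$. Uniformly in $s$, $t$ and $v$,
$$
\|\mathcal R_{t,v}-\mathcal R_{s,v}\|\prec
\begin{cases}
k&\text{in general,}\\
\sqrt k+k^2/s&\text{if }t\le v,\\
\sqrt k&\text{under strict exogeneity.}
\end{cases}
$$
The second line, with $v=t\vee T$ and $s\ge r_0T$, proves (b).

For (a) and (c), we must also treat $t\le N$. Burkholder's inequality gives $\|\mathcal KY_t^u\|\prec\sqrt N$. By (4), $|X_t^u|\le|S_N|^{1/2}(\sum_{j\le N}u_j^2)^{1/2}\prec N$. This proves (a).

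For (c), write $\theta'\Gamma_TX_t^u=\sum_{j\le N}\phi_ju_j$, where the $\phi_j$ are functions of the regressors. Inequality (4) holds for every response, so $|\phi|^2\le|\Gamma_T|^2|S_N|\prec N$. Under strict exogeneity, the variables $\phi_ju_j/|\phi|$, with $0/0=0$, are martingale differences. Their sum of squares is at most $\max_ju_j^2$. Burkholder's inequality gives $\theta'\Gamma_TX_t^u\prec\sqrt N$, which proves (c). ∎

#### Proof of Theorem 3

In each case, Theorem 2 gives $\Psi_T-\Psi_T^0=o_P(T^{-\eta'})$ for some $\eta'\in(0,1)$. The pairs with $t-s\le T^{1-\eta'}$ contribute $o_P(1)$ to $\Psi_T^0$, whereas $\lambda_\alpha$ is bounded away from zero. The maximum over the other pairs is a maximum of polynomially many Gaussian variables with standard deviations at least $cT^{-\eta'/2}$.

Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1) states that a centered Gaussian vector $\chi\in\mathbb R^p$ with standard deviations at least $b$ satisfies
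$$
P(\chi\le y+a\mathbf 1)-P(\chi\le y)\le c\,(a/b)\sqrt{\log2p}\qquad\text{for all }y\in\mathbb R^p,\ a>0 .
$$
Hence $P(|\Psi_T^0-\lambda_\alpha|\le T^{-\eta'})\le cT^{-\eta'/2}\sqrt L+o(1)\to0$, and the claim follows. ∎

#### Proof of Theorem 4

For model (3), we evaluate $\Lambda$ in Lemma 5 with $\theta=e_2$ and $t\le v=T$. We claim that
$$
\Lambda=-\frac{k^2}{16}\sum_{J\le s<t}\Big(\frac1{s^2}+\frac1{2Ts}\Big)+O\Big(\frac{k^{3/2}}J+\frac{k^3}{J^2}\Big).\tag{15}
$$
The data are stationary and 3-dependent. The bounds on means in Lemmas 3 and 5 therefore hold with $a=3$, with no decoupling error and no terms in $G/\sqrt T$. In particular, singleton clusters have mean zero. Degree two contributes $O(k/J)$, and degrees five and higher contribute $O(k^3/J^2)$.

*Degree four.* Monomials with a single cluster contribute $O(k^3/J^2)$. Suppose that there are two clusters of size two. If Step 3 of Lemma 3 does not remove them, their contribution is $O(k^{3/2}/J)$. If it does, the cluster that contains the final letter produces a factor $\mathbb E[\Delta_iM\xi_l]$. This factor vanishes unless $i=l+1$, because otherwise $u_l$ is independent of $(z_i,z_l)$. For $i=l+1$, the vector $z_l$ is independent of $(z_{l+1},u_l)$, since $\rho_1=0$. The factor then equals $\mathbb E[u_l\Delta_{l+1}]Me_1$, whose norm is $O(|M|)$ instead of $O(k|M|)$. These monomials contribute $O(k/J)$.

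*Degree three.* The mean of $e_2'\Delta_i\Delta_j\xi_l$ vanishes unless the three indices form one cluster. We have $z_i'z_j=k\rho_{i-j}+O(\sqrt k)$ in every $L^q$, and $e_2'z_i=u_{i-1}$. Hence
$$
\mathbb E[e_2'\Delta_i\Delta_j\xi_l]=\mathbb E[u_{i-1}(z_i'z_j)(z_j'z_l)u_l]+O(k)=k^2\rho_{i-j}\rho_{j-l}1_{\{i=l+1\}}+O(k^{3/2}).
$$
The remainders contribute $O(k^{3/2}/J)$ in total. The leading term equals $k^2/16$ if
$$
i=l+1\quad\text{and}\quad j\in\{l-2,\,l+3\},\tag{16}
$$
and it is zero otherwise. In particular, it vanishes if two indices coincide. This disposes of the principal terms that come from positive powers in the binomial series in (13), since they contain the index $s+1$ twice.

As $C=I$, we have $\Gamma_T=I-H_T/(2T)+3H_T^2/(8T^2)-\cdots$. The remaining terms of degree three are the sums over $s$ of
$$
\frac{\Delta_{s+1}H_sY_s}{s^2}-\frac{H_s^2Y_s}{s^3}+\frac{H_T\Delta_{s+1}Y_s}{2Ts}-\frac{H_TH_sY_s}{2Ts^2}+\frac{3H_T^2}{8T^2}\Big(\xi_{s+1}-\frac{Y_s}s\Big).
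$$
In the first four products, the numbers of triples satisfying (16) are $1$, $2s+O(1)$, $1$ and $2s+O(1)$. After summation over $s$, the last product involves $\sum_l\phi_l\xi_l$ with $\sum_l\phi_l=0$. All but $O(1)$ of the indices $l$ belong to exactly two triples (16), so its leading part is $O(k^2/T^2)$. Adding these contributions proves (15).

(a) Take $J=\lceil kT^{\epsilon_1}\rceil$ and $t=2J$, where $0<\epsilon_1<\min(\epsilon,1-\kappa,1/10)$. By (15), $|\Lambda|\ge ckT^{-\epsilon_1}$. The other terms in Lemma 5 are $\prec\sqrt J$, which is of smaller order, and $\widehat\sigma_T\to1$ in probability. With probability tending to one, therefore,
$$
\|Q_T(2J/T)-Q_T(J/T)\|\ge cT^{\kappa-1/2-\epsilon_1}.
$$
By the triangle inequality, $\sup_{r\le1}\|Q_T(r)\|$ and all three untrimmed statistics are at least a constant multiple of this increment. The critical values are $O(\sqrt{\log k})$.

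(b) Apply Lemma 5 and (15) to finitely many intervals that partition $(\lfloor rT\rfloor,T]$. After division by $\sqrt T$, the remainders vanish, and the sum of the values $\Lambda$ converges to
$$
-\frac{\kappa^2}{16}\int_r^1\Big(\frac1{v^2}+\frac1{2v}\Big)dv=-\frac{\kappa^2}{16}\Big(\frac1r-1-\frac{\log r}2\Big).
$$
By Lemma 4, the linear part converges in distribution to $\mathcal N(0,1-r)$. Again $\widehat\sigma_T\to1$ in probability.

(c) Since $w_t=0$ for $t\le k$, we have $Q_T(k/T)=0$. The approximation error is thus at least $\|W^{(k)}(k/T)\|$. This is $\sqrt{k/T}$ times the largest absolute value of $k$ independent standard normal variables, and it tends to zero in probability only if $k\log(2k)=o(T)$. ∎
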